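# Logical Prior Probability via Finite Prefixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given that Demski's prior over first-order theories is coherent and approximable, for any sentence generator which gives every sentence positive probability. Both facts follow by taking a model of finitely many accepted sentences. With any sound, exhaustive proof search, the sampler described in Demski's text is shown to converge almost surely, provided that its rounds end. This proviso cannot be dropped in general, but a small correction to his printed program gives a sampler which does not need it.

## 1 Introduction & Motivation

Demski [2] assigns probabilities to first-order sentences by drawing sentences at random and keeping each one which is consistent with those already kept. His main result has two parts: the prior obeys the laws of probability (his Theorem 1), and a Monte Carlo procedure converges to it (his Theorem 2). The aim here is to give a simpler proof of both.

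Earlier arguments for coherence examine the infinite theory which the process builds. Demski checks its behavior under implication, disjunction and conjunction in turn. Garrabrant, Fallenstein, Demski and Soares [5], who treat a variant of the prior, pass to a distribution over complete consistent theories.

I will instead stop the process as soon as the sentences of interest have been drawn, and take any model of what has been kept. A drawn sentence was kept exactly when it is true in that model. This has two consequences:

- **Coherence.** Truth values obey the laws of probability, so their expectations do too.
- **Approximability.** Only finitely many consistency tests have been made, so a long enough proof search gets all of them right and returns the same truth values.

The second theorem needs some care in its statement. The program printed in [2] differs from the accompanying description, and each has a defect. Section 3.3 exhibits the defects and treats both versions with one argument.

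## 2 Selected Background and Notation

### 2.1 First-Order Logic

Let $\mathcal L$ be the set of sentences of a countable first-order language. As in [2], free variables are allowed, so a *model* will mean a structure together with values for the variables. Write $M(A)\in\{0,1\}$ for the truth value of $A$ in the model $M$.

I use soundness and completeness [1], which are also assumed in [2], in the following form. A finite set of sentences is consistent if and only if it has a model. Provable sentences are true in all models, and refutable sentences in none.

### 2.2 Probability

Two textbook facts about $\{0,1\}$-valued random variables are needed.

*Bounded convergence.* If $F_t\to F$ with probability 1, then $\mathbb E F_t\to\mathbb E F$.

*Strong law.* If $Y_1,Y_2,\dots$ are independent and $\mathbb E Y_t\to p$, then $(Y_1+\dots+Y_m)/m\to p$ with probability 1. This is a case of Kolmogorov's criterion [3, section X.7], since the variances are bounded.

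## 3 The Logical Prior

### 3.1 Requirements

Call $P:\mathcal L\to\mathbb R$ *coherent* if it meets the conditions which [2] adapts from Weatherson [7]:

- **(P0)** Refutable sentences have value 0.
- **(P1)** Provable sentences have value 1.
- **(P2)** $P(A)\le P(B)$ whenever $A\vDash B$.
- **(P3)** $P(A)+P(B)=P(A\vee B)+P(A\wedge B)$.

The truth values in any model meet all four. The first three are immediate, and the last is the identity $a+b=\max(a,b)+\min(a,b)$.

### 3.2 The Generative Process

Throughout, $\mathcal G$ is a probability distribution on $\mathcal L$ with $\mathcal G(A)>0$ for every $A$. (In [2] it is supplied by a probabilistic grammar.) A *stream* is a sequence $X_1,X_2,\dots$ of independent draws from $\mathcal G$. Any given sentence $A$ occurs in the stream with probability 1, because $(1-\mathcal G(A))^N\to0$.

The *exact process* maintains a list, the *prefix*, which is initially empty. At step $i$ it *keeps* $X_i$, appending it to the prefix, if the resulting list is consistent. Otherwise it *discards* $X_i$. Let $v(A)=1$ if $A$ is ever kept, and $v(A)=0$ if not. Demski's prior is
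$$P_L(A)=\mathbb E\,v(A).$$
The expectation exists because the event $v(A)=1$ is a countable union of events which each depend on finitely many draws.

**Lemma 1.** *For every stream and every $N$ there is a model $M$ such that, for all $i\le N$, both $M(X_i)$ and $v(X_i)$ are 1 if the $i$th draw is kept, and both are 0 if it is discarded.*

*Proof.* Let $M$ be a model of the prefix after $N$ steps. The claim for kept draws is immediate. A discarded draw contradicts that prefix, so it is false in $M$. It also cannot be kept at any other step, since the prefix only grows and stays consistent. □

**Theorem 1.** *$P_L$ is coherent.*

*Proof.* Fix $A$ and $B$. With probability 1, the sentences $A$, $B$, $A\vee B$ and $A\wedge B$ all occur among the first $N$ draws for some $N$. By Lemma 1, $v$ then agrees with a model on these four sentences, so it meets (P0)–(P3) for $A$ and $B$. Take expectations. □

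### 3.3 Approximability

Let `generate()` return a fresh draw from $\mathcal G$, and let `check(list,t)` search for time $t$ for a contradiction in the list. As in [2], any search will do if it is *sound* and *exhaustive*. That is, it never returns true on a consistent list, and on each inconsistent list it returns true for all large $t$.

The following program estimates $P_L(A)$. One pass through the outer loop is a *round*, and $t$ is its *budget*. The clause in square brackets is optional.

```
t=1, y=1, n=1
loop:
    prefix = empty
    repeat:
        s = generate()
        kept = not check(prefix+s, t)
        if kept: prefix = prefix+s
    until (s=A or s=neg(A)) [and kept]
    if (s=A and kept) or (s=neg(A) and not kept):
        y = y+1
    else:
        n = n+1
    t = t+1
```

*With the clause*, this is the sampler which [2] describes in words. It waits until $A$ or $\neg A$ enters the prefix, and increments $y$ in the first case.

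Such a round can run forever. Let $C$ be a contradiction other than $A$ and $\neg A$. Suppose that, at some budget $t_0$, the search passes the one-element list $(C)$ but rejects every longer list beginning with $C$. A sound, exhaustive search can do this, by making that fixed test first and postponing all other work until after time $t_0$. If round $t_0$ draws $C$ first, it never ends. The convergence claim in [2] must therefore be read as assuming that the rounds end.

*Without the clause*, a round stops at the first draw of $A$ or $\neg A$, as in the program printed in [2], but the scoring is corrected. The printed program increments $y$ whenever that draw is $A$, even if it was discarded. With `s` cleared between rounds, its ratio thus tends to $\mathcal G(A)/(\mathcal G(A)+\mathcal G(\neg A))$, which is positive even for a contradiction $A$.

**Theorem 2.** *Let $A$ be any sentence and let the search be sound and exhaustive. With or without the bracketed clause, it holds with probability 1 that if every round ends, then*
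$$\frac{y}{n+y}\to P_L(A).$$
*Without the clause, every round ends with probability 1.*

*Proof.* Feed a single stream to the exact process and to a round of each budget $t$. Let the *score* $F_t$ be 1 if that round ends and increments $y$, and 0 otherwise.

With probability 1, both $A$ and $\neg A$ occur among the first $N$ draws for some $N$. Take $M$ from Lemma 1. In its first $N$ steps the exact process tests $N$ lists, and for all large $t$, `check` is right about each of them. By induction on the step, the round then copies the exact process through step $N$, unless it ends sooner. So it keeps the draws which are true in $M$ and discards the others. Exactly one of $A$ and $\neg A$ is true in $M$, so under either stopping rule the round ends by step $N$ with $F_t=M(A)=v(A)$. By bounded convergence,
$$\mathbb E F_t\to P_L(A).$$

In the program each round uses fresh draws, so we may give each its own independent stream. The scores are then independent, and by the strong law their average tends to $P_L(A)$ with probability 1. After $m$ completed rounds, $y-1$ is the sum of the first $m$ scores and $n+y=m+2$, which gives the limit.

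Without the clause, a round ends as soon as $A$ or $\neg A$ is drawn. With probability 1 this happens in each of the countably many rounds. □

The proof also gives a deterministic approximation, in the sense of [5], when `generate` is a program using fair coin flips. In the round with budget $t$, allow `generate` a total of $t$ steps, and score 0 if they run out. The first $N$ draws take finitely many steps, so we still have $F_t\to v(A)$ with probability 1. Hence $\mathbb E F_t\to P_L(A)$, and $\mathbb E F_t$ is now a rational number which can be computed by trying all $2^t$ strings of coin flips.

### 3.4 Comparison

For coherence, Demski [2] argues separately that theorems, consequences, disjuncts and conjunctions eventually enter the theory. The shortest earlier argument I know is in section 3 of [5]. It observes that the limiting theory is almost surely complete and consistent, and cites Gaifman [4]. Written out, this takes three steps: the limit is consistent, it is complete, and membership in a complete consistent theory respects the connectives. Lemma 1 replaces all three by the choice of a model for one finite list. The connectives need no treatment, because a model respects them by definition.

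For convergence, Demski argues that consistent samples come to dominate the counts, and identifies their distribution with that of the exact process. To complete this one must deal with the effect of conditioning on consistency, with termination, and with the averaging of samples whose distribution changes. The proof above does no conditioning, and settles the other two points explicitly.

The closest convergence proof is that of Lemma 6 in [5], and the idea of giving the exact and bounded processes the same random input appears there. That lemma rests on the proofs of Lemmas 1 and 4 of [5]. These choose one threshold for the number of samples and another for detecting inconsistency in all subsets of the samples, and then estimate conditional probabilities. They also serve to establish a further property, inductive coherence, for a different prior; I do not reprove that. For Demski's theorem it is enough to fix the stream first and look only at the lists actually tested, so that no estimates remain.

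The ingredients are classical. The exact process is Lindenbaum's construction applied to a random enumeration. For a computable enumeration, that construction is known to be computable in the limit; see [6, section 5.1], which follows Feferman. Obtaining probabilities by averaging truth values is also standard [4]. What is offered here is the reduction of both theorems to Lemma 1, together with a precise treatment of the sampler.

## 4 Conclusion & Questions

Independence of the draws within a stream was used only to see that each sentence almost surely occurs. Both theorems therefore hold for any random sequence of sentences with that property, provided that it is restarted independently in each round.

Two matters are left open. The sampler with the bracketed clause stalls for some permitted proof searches, and I have not determined which natural searches avoid this. The conjecture in section 3.4 of [2], which compares the logical prior with priors defined by Turing machines, is not addressed.
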